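# Beyond Independent Coordinates: Isotropic Sub-Exponential Designs Have Gaussian Widths after About $\sqrt p$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study norm-regularized regression in $\mathbb R^p$ when the rows $X_i$ of the design are independent, centered and isotropic, and have uniformly sub-exponential one-dimensional marginals. The coordinates within a row may be dependent. We prove that for every bounded set $T$ and every $n$,
$$\Big|E\sup_{t\in T}\Big\langle \frac1{\sqrt n}\sum_{i=1}^nX_i,t\Big\rangle-w_g(T)\Big|\le \frac{Cp^{1/4}\log^5(3np)}{\sqrt n}\,w_g(T),$$
where $w_g$ is the Gaussian width and $C$ depends only on the sub-exponential constant. Thus all expected norms obey a central limit theorem, with vanishing relative error, once $n$ exceeds $\sqrt p$ by a polylogarithmic factor. It follows that, for any regularizing norm, the restricted eigenvalue condition holds on an error set of width $w$ with $O(w^2+wp^{1/4}\log^5(3np))$ samples. We construct a design for which the second term is necessary up to logarithmic factors. Both bounds extend to sub-Weibull tails of order $\alpha\in(0,1]$, with $p^{(2-\alpha)/4}$ in place of $p^{1/4}$. The main tool is a new inequality for symmetric tensors, which bounds the higher-order terms in the Taylor expansion of a smoothed convex function by its Laplacian.

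## 1 Introduction

Our subject is the linear model
$$y=X\theta^*+\omega, \tag{1}$$
where $X\in\mathbb R^{n\times p}$ has independent isotropic rows $X_i$, the noise $\omega$ is independent of $X$, and $n$ may be far below $p$. The structure of $\theta^*$ is expressed through a norm $R$, and the estimator is
$$\hat\theta_{\lambda_n}\in\underset{\theta\in\mathbb R^p}{\operatorname{argmin}}\ \frac1{2n}\|y-X\theta\|_2^2+\lambda_nR(\theta). \tag{2}$$
For sub-Gaussian rows, one theory covers all norms [2, 8]. The restricted eigenvalue (RE) condition holds on the error set $A$ once $n\gtrsim w_g(A)^2$, and $\lambda_n$ is set by the Gaussian width of the unit ball of $R$. Both facts come from Talagrand's comparison of sub-Gaussian and Gaussian processes [26].

Sivakumar, Banerjee and Ravikumar [25] asked how much of this survives for sub-exponential designs. They showed that the width of a set with respect to i.i.d. exponential coordinates is at most $C\sqrt{\log p}$ times its Gaussian width. For the Lasso (following [16]) and the group Lasso they obtained the RE condition at the Gaussian sample size, and they left the case of a general norm open.

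Later positive results need more than a bound on marginal tails. They assume independent entries [23], an unconditional structure on the index set [21], or log-concave rows. In the log-concave case, following Eldan and Lehec [10] and using the Kannan–Lovász–Simonovits theorem [5], Brazitikos [6] proved that the widths of a normalized sum of $n\gtrsim\log p$ rows are comparable to Gaussian widths.

Under a marginal sub-exponential bound alone, chaining introduces the functional $\gamma_1(T,\|\cdot\|_2)$ [12]. This can be of order $\sqrt p\,w_g(T)$, so chaining yields the Gaussian order for all sets only when $n\gtrsim p$. General high-dimensional central limit theorems also miss the regime of interest. They require $n\gg p$ [27], or a bound on the number of linear functionals involved [9].

In the negative direction, Fu, Xu, Zhang and Tao [11] and Zhao [28] showed that a small-ball condition does not give the RE condition at the Gaussian sample size, answering a question of [3]. The isotropic example in [11] fails up to $n\approx\sqrt{p/\log p}$ on a cone of constant width, but it is not sub-exponential. Bartl and Mendelson [4] recover Gaussian complexities under heavy tails by replacing least squares with a computationally infeasible procedure.

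This paper answers the question of [25], up to logarithmic factors, for the whole class of centered isotropic sub-exponential designs. The worst-case RE sample complexity on an error set of width $w\ge4$ is
$$w^2+w\,p^{1/4}.$$
The Gaussian sample size therefore suffices for every norm when $w^2$ is above $\sqrt p$, and can be polynomially too small when $w^2$ is below $\sqrt p$. The upper bound follows from a central limit theorem: after about $\sqrt p$ samples, the width of every set with respect to the normalized sum of the rows is $1+o(1)$ times its Gaussian width.

Section 2 fixes the setting and summarizes the results. Section 3 proves the comparison of widths. Section 4 derives the recovery bounds, Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Background and Preliminaries

Throughout, $g,g_1,g_2,\dots$ are independent standard Gaussian vectors in $\mathbb R^p$, independent of everything else. Constants $C,c,C_0,C_1,\dots$ depend only on the parameters $\alpha$ and $L$ below, unless a subscript shows further dependence.

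### 2.1 Problem setup

**Definition 1** Let $0<\alpha\le1$ and $L\ge1$. A random vector $Z\in\mathbb R^p$ is an *$(\alpha,L)$ row* if $EZ=0$, $EZZ^T=I$, and
$$\|\langle Z,u\rangle\|_{L_r}\le Lr^{1/\alpha}\qquad\text{for all }u\in S^{p-1}\text{ and }r\ge2. \tag{3}$$

The case $\alpha=1$ is the sub-exponential one. A standard Gaussian vector is an $(\alpha,L)$ row for all $\alpha$ and $L$. We assume that $X_1,\dots,X_n$ are independent $(\alpha,L)$ rows, not necessarily identically distributed.

**Widths:** For bounded nonempty $T\subset\mathbb R^p$, put $h_T(x)=\sup_{t\in T}\langle x,t\rangle$ and $w_g(T)=Eh_T(g)$. If $\Omega_R$ is the unit ball of $R$, then $h_{\Omega_R}$ is the dual norm $R^*$.

**Error sets:** Following [2], let $A$ be the set of directions $\Delta/\|\Delta\|_2$ of nonzero vectors with
$$R(\theta^*+\Delta)\le R(\theta^*)+\tfrac12R(\Delta). \tag{4}$$
Let $A_0\subset A$ be the set of directions of nonzero vectors with $R(\theta^*+\Delta)\le R(\theta^*)$. The compatibility constant is $\Psi(A)=\sup_{u\in A}R(u)$.

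**RE condition:** This is a positive lower bound on $\inf_{u\in A}\|Xu\|_2^2/n$.

**The correction term:** Fix $\ell\ge\log(3np)$; the default choice is equality. For a sufficiently large constant $C_0\ge2$, set
$$D=C_0\,p^{(2-\alpha)/4}\,\ell^{\,4+1/\alpha}. \tag{5}$$
For sub-exponential rows, $D=C_0p^{1/4}\ell^5$.

### 2.2 Contributions

Theorem 1 shows that $Eh_T(\sum_iX_i)$ differs from $\sqrt n\,w_g(T)$ by at most $3Dw_g(T)$. Theorems 3 and 4 turn this into an RE condition and error bounds for any norm. Theorem 5 shows that the power of $p$ in (5) is optimal, both for the comparison and for the RE condition.

The proof replaces the rows by Gaussian vectors one at a time, as in Lindeberg's method, after smoothing the convex test function at scale $D$. Call the smoothed function $F$. The $k$-th Taylor term pairs $\nabla^kF$ with the moment tensor $EZ^{\otimes k}$, whose Euclidean norm is about $p^{k/4}$. Cauchy–Schwarz is adequate only for $k\gtrsim\log p$. For smaller $k$ we need a bound of about $p^{(k-2)/4}D^{2-k}\operatorname{tr}\nabla^2F$, which saves a factor $\sqrt p$. Theorem 2 provides this saving. It uses the symmetry of $\nabla^kF$ in an essential way.

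## 3 Relationship between Gaussian and Empirical Widths

**Theorem 1** *Let $X_1,\dots,X_n$ be independent $(\alpha,L)$ rows. Let $a\in\mathbb R^n$ satisfy $\|a\|_\infty\le1$, and put $S=\sum_ia_iX_i$.*

*(i) For every convex 1-Lipschitz $f:\mathbb R^p\to\mathbb R$,*
$$Ef\big((\|a\|_2-D)_+\,g\big)-e^{-\ell}\ \le\ Ef(S+Dg)\ \le\ Ef\big((\|a\|_2+D)\,g\big)+e^{-\ell}. \tag{6}$$

*(ii) For every bounded nonempty $T\subset\mathbb R^p$,*
$$\big|Eh_T(S)-\|a\|_2\,w_g(T)\big|\le3D\,w_g(T). \tag{7}$$

By Jensen's inequality, the upper bound in (6) also holds for $Ef(S)$. The proof takes up the rest of this section.

### 3.1 Tensors and their Gram matrices

A tensor $W\in(\mathbb R^p)^{\otimes k}$ has $k$ slots, and $\|W\|_2$ is the Euclidean norm of its entries. We write $W[x]$ for the contraction of its last slot with $x$, and $W[x_1,\dots,x_m]$ for $m$ such contractions. Schatten norms of matrices are written $\|\cdot\|_{S_r}$.

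For a set $J$ of slots, flatten $W$ into a matrix $W_J$ whose rows are indexed by the slots in $J$, and let $\rho_J(W)=W_JW_J^T$. We write $\rho_1$ for $\rho_{\{1\}}$, $\rho_{1k}$ for $\rho_{\{1,k\}}$, and so on. We use three elementary facts.

- $\operatorname{tr}\rho_J(W)=\|W\|_2^2$.
- $\rho_1(W)$ is the partial trace of $\rho_{1k}(W)$ over slot $k$, and partial traces preserve the semidefinite order.
- Applying an orthogonal projection to slots outside $J$ can only decrease $\rho_J(W)$ in that order.

For a symmetric tensor $B$ of order $k\ge2$, define
$$\nu(B)=E\,\big\|B[g_1,\dots,g_{k-2}]\big\|_{S_1}.$$
When $k=2$ this is the nuclear norm of $B$.

### 3.2 A moment inequality for symmetric tensors

**Theorem 2** *Let $k\ge2$, and let $Z\in\mathbb R^p$ be a random vector with $\|\langle Z,u\rangle\|_{L_k}\le\mu$ for all unit vectors $u$. Put $c_k=(10k^3)^{k-2}$. Then every symmetric tensor $B$ of order $k$ satisfies*
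$$\big|\langle B,EZ^{\otimes k}\rangle\big|\le\log_2(2p)\,k^{3/2}c_k\,\mu^k\,p^{(k-2)/4}\,\nu(B). \tag{8}$$

We need two lemmas. A Gaussian contraction of the last slot can create large eigenvalues in the Gram matrix of another slot. The first lemma will show that this essentially cannot happen in two slots at once. It is a one-shot relative of the weak monotonicity of quantum entropy [18] and of its operator form [19].

**Lemma 1** *Let $W$ have order $k\ge3$, and suppose that $\rho_1(W),\rho_2(W)\preceq\Lambda I$ with $\Lambda>0$. Then $W=U+V$, where $\langle U,V\rangle=0$ and*
$$\rho_1(U),\ \rho_{1k}(U),\ \rho_2(V),\ \rho_{2k}(V)\ \preceq\ \Lambda I.$$

*Proof:* Let $Q$ be the spectral projection of $\rho_{1k}(W)$ onto the eigenvalues above $\Lambda$. Let $V$ be the result of applying $Q$ to slots $1,k$ of $W$, and let $U=W-V$. Then $\langle U,V\rangle=0$.

The matrix $\rho_{1k}(U)=(I-Q)\rho_{1k}(W)$ is bounded by both $\Lambda I$ and $\rho_{1k}(W)$. Taking a partial trace in the second bound gives $\rho_1(U)\preceq\Lambda I$. Since $Q$ does not act on slot 2, we also have $\rho_2(V)\preceq\rho_2(W)\preceq\Lambda I$.

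It remains to bound $\rho_{2k}(V)$. Write $V=\sum_j\phi_j\otimes\chi_j$, where $(\phi_j)$ is an orthonormal basis of the range of $Q$. View $\phi_j$ as a matrix with rows indexed by slot 1 and columns by slot $k$. View $\chi_j$ as a matrix with rows indexed by slot 2 and columns by slots $3,\dots,k-1$; it has one column if $k=3$.

Taking the partial trace of $Q\preceq\rho_{1k}(W)/\Lambda$ gives $\sum_j\phi_j\phi_j^T\preceq I$. So the block row $(\phi_1,\phi_2,\dots)$ has operator norm at most 1. Also $\sum_j\chi_j\chi_j^T=\rho_2(V)$.

Let $\xi$ be any matrix with rows indexed by slot $k$ and columns by slot 2. Contracting $V$ with $\xi$ gives $\sum_j\phi_j\xi\chi_j$, and
$$\Big\|\sum_j\phi_j\xi\chi_j\Big\|_2^2\le\sum_j\|\xi\chi_j\|_2^2=\operatorname{tr}\big(\xi\rho_2(V)\xi^T\big)\le\Lambda\|\xi\|_2^2.$$
This says that $\rho_{2k}(V)\preceq\Lambda I$. ∎

The next lemma is a quantitative counterpart of a classical algebraic fact: the gradient of a polynomial whose Hessian has low rank is constant on affine subspaces of low codimension (compare [13]).

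**Lemma 2** *Let $B$ be symmetric of order $k\ge2$, let $P$ be an orthogonal projection of $\mathbb R^p$, and put $W=(P^{\otimes(k-1)}\otimes I)B$. Then*
$$\|W\|_2^2\le c_k\,\|\rho_1(W)\|_{op}^{1/2}\,\nu(B). \tag{9}$$

*Proof:* We use induction on $k$. For $k=2$, we have $\|PB\|_2^2\le\|PB\|_{op}\|B\|_{S_1}$.

Let $k\ge3$ and $W\ne0$. Put $j=k-1$, $\Lambda=\|\rho_1(W)\|_{op}$ and $K=25j^4$. The tensor $W[g]=P^{\otimes j}(B[g])$ is symmetric of order $j$, and $E\|W[g]\|_2^2=\|W\|_2^2$. Let $\Pi=\Pi(g)$ be the spectral projection of $\rho_1(W[g])$ onto the eigenvalues above $K\Lambda$. Then
$$E\operatorname{rank}\Pi\le\frac{\|W\|_2^2}{K\Lambda}. \tag{10}$$
Write $\Pi_u$ for $\Pi$ acting on slot $u$.

*Step 1: $\Pi_1\Pi_2W[g]$ is small.* By symmetry $\rho_2(W)=\rho_1(W)$, so Lemma 1 gives a decomposition $W=U+V$. Let $U_i$ be the flattening of $U[e_i]$ along slot 1, where $(e_i)$ is the standard basis. Then $\rho_1(U)=\sum_iU_iU_i^T$, and $\rho_{1k}(U)$ is the block matrix $(U_iU_l^T)_{i,l}$. Wick's formula gives
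$$\begin{aligned}E\operatorname{tr}\rho_1(U[g])^2&=\operatorname{tr}\rho_1(U)^2+\sum_{i,l}\|U_iU_l^T\|_2^2+\sum_{i,l}\operatorname{tr}\big((U_iU_l^T)^2\big)\\&\le\operatorname{tr}\rho_1(U)^2+2\operatorname{tr}\rho_{1k}(U)^2\ \le\ 3\Lambda\|U\|_2^2.\end{aligned}$$
By Cauchy–Schwarz and (10),
$$E\|\Pi_1U[g]\|_2^2=E\operatorname{tr}\big(\Pi\,\rho_1(U[g])\big)\le\sqrt{3/K}\,\|W\|_2\|U\|_2.$$
The same argument in slot 2 gives $E\|\Pi_2V[g]\|_2^2\le\sqrt{3/K}\,\|W\|_2\|V\|_2$. The projections $\Pi_1$ and $\Pi_2$ commute, and $\|U\|_2+\|V\|_2\le\sqrt2\|W\|_2$. Hence
$$E\|\Pi_1\Pi_2W[g]\|_2^2\le2E\|\Pi_1U[g]\|_2^2+2E\|\Pi_2V[g]\|_2^2\le2\sqrt{6/K}\,\|W\|_2^2\le j^{-2}\|W\|_2^2. \tag{11}$$

*Step 2: the induction.* The commuting projections $\Pi_1,\dots,\Pi_j$ satisfy
$$I\preceq\sum_u\prod_{v\ne u}(I-\Pi_v)+\sum_{u<v}\Pi_u\Pi_v.$$
Put $W'=((I-\Pi)^{\otimes(j-1)}\otimes I)\,W[g]$. Since $W[g]$ is symmetric,
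$$\|W[g]\|_2^2\le j\|W'\|_2^2+\binom j2\|\Pi_1\Pi_2W[g]\|_2^2.$$
Taking expectations and using (11), we get $\|W\|_2^2\le2j\,E\|W'\|_2^2$.

Now $\rho_1(W')\preceq(I-\Pi)\rho_1(W[g])(I-\Pi)\preceq K\Lambda I$. For each fixed $g$, the induction hypothesis applied to $W[g]$ and $I-\Pi$ gives
$$\|W'\|_2^2\le c_{k-1}\sqrt{K\Lambda}\ \nu(W[g]).$$
Finally,
$$E\,\nu(W[g])=E\big\|P\,B[g,Pg_1,\dots,Pg_{k-3}]\,P\big\|_{S_1}\le\nu(B).$$
Here we dropped the outer projections and applied Jensen's inequality conditionally on $g,Pg_1,\dots,Pg_{k-3}$. Thus $\|W\|_2^2\le10j^3c_{k-1}\sqrt\Lambda\,\nu(B)$, and $10j^3c_{k-1}\le c_k$. ∎

*Proof of Theorem 2:* We may assume $B\neq0$. Put $\beta=c_k\nu(B)$.

We choose an orthonormal basis $u_1,\dots,u_p$ greedily. Given $u_1,\dots,u_r$, let $P_r$ be the projection onto their orthogonal complement, and put
$$W_r=(P_r^{\otimes(k-1)}\otimes I)B,\qquad m_r=\|W_r\|_2^2,\qquad\Lambda_r=\|\rho_1(W_r)\|_{op}.$$
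Let $u_{r+1}$ be a top eigenvector of $\rho_1(W_r)$ in the range of $P_r$.

Removing this direction from slot 1 alone lowers $m_r$ by $\Lambda_r$, and Lemma 2 gives $\Lambda_r\ge m_r^2/\beta^2$. So $m_{r+1}\le m_r-m_r^2/\beta^2$. This implies $m_0\le\beta^2$, and $\beta^2/m_{r+1}\ge\beta^2/m_r+1$ as long as $m_{r+1}>0$. Therefore
$$m_r\le\frac{\beta^2}{r+1}. \tag{12}$$

Express $B$ and $M=EZ^{\otimes k}$ in this basis. For integers $0\le l\le\log_2p$, let $\mathcal I_l$ be the set of multi-indices whose second smallest entry, counted with multiplicity, lies in $[2^l,2^{l+1})$. These sets partition the multi-indices.

In a multi-index from $\mathcal I_l$, all entries but at most one exceed $2^l-1$. By symmetry and (12),
$$\sum_{i\in\mathcal I_l}B_i^2\le k\,m_{2^l-1}\le k\beta^22^{-l}. \tag{13}$$
Such a multi-index also has two entries below $2^{l+1}$. Let $Q$ be the projection onto the span of $\{u_r:r<2^{l+1}\}$, and let $Z'$ be an independent copy of $Z$. Then
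$$\sum_{i\in\mathcal I_l}M_i^2\le\binom k2\big\|(Q\otimes Q\otimes I^{\otimes(k-2)})M\big\|_2^2=\binom k2E\big[\langle QZ,Z'\rangle^2\langle Z,Z'\rangle^{k-2}\big].$$
For any orthogonal projection $Q'$, conditioning on $Z$ and then using Minkowski's inequality in $L_{k/2}$ gives
$$\|\langle Q'Z,Z'\rangle\|_{L_k}\le\mu\,\big\|\|Q'Z\|_2\big\|_{L_k}\le\mu^2\sqrt{\operatorname{rank}Q'}.$$
We use this with $Q'=Q$ and $Q'=I$. By Hölder's inequality,
$$\sum_{i\in\mathcal I_l}M_i^2\le k^2\mu^{2k}\,2^l\,p^{(k-2)/2}. \tag{14}$$
By (13), (14) and Cauchy–Schwarz, each $\mathcal I_l$ contributes at most $k^{3/2}\beta\mu^kp^{(k-2)/4}$ to $|\langle B,M\rangle|$. There are at most $\log_2(2p)$ values of $l$. ∎

### 3.3 Derivatives of smoothed convex functions

We next bound $\nu(\nabla^kF)$ by the Laplacian of $F$. We use the noncommutative Khintchine inequality [20, 7]: for real symmetric matrices $A_i$, independent standard normal variables $\gamma_i$, and even $q\ge2$,
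$$E\operatorname{tr}\Big(\sum_i\gamma_iA_i\Big)^q\le q^{q/2}\operatorname{tr}\Big(\sum_iA_i^2\Big)^{q/2}. \tag{15}$$
The first step of the next proof is the standard $K$-convexity estimate for Schatten classes; see [24] for $K$-convexity.

**Lemma 3** *Let $f$ be convex and 1-Lipschitz, let $\tau\ge2$, and put $F(x)=Ef(x+\tau g)$. Then $0\preceq\nabla^2F\preceq I$. Moreover, for every even $q\ge\max(2,\log p)$ and every $m\ge1$,*
$$\nu\big(\nabla^{m+2}F(0)\big)\le e^3\Big(\frac{\sqrt{2mq}}{\tau}\Big)^m\big(\operatorname{tr}\nabla^2F(0)+e^{-q}\big). \tag{16}$$

*Proof:* For a random symmetric matrix $Y$, write $|||Y|||_r=(E\|Y\|_{S_r}^r)^{1/r}$. If $Y$ is a function of $g$, let
$$\mathcal RY=\sum_i\langle g,e_i\rangle A_i,\qquad A_i=E[\langle g,e_i\rangle Y],$$
be its linear part. Bessel's inequality gives $\sum_iA_i^2\preceq EY^2$. By (15) and Jensen's inequality, $|||\mathcal RY|||_q\le\sqrt q\,|||Y|||_q$. The operator $\mathcal R$ is self-adjoint for the pairing $E\operatorname{tr}(YY')$. So the same bound holds for the dual exponent $r=q/(q-1)$.

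Let $f_1(x)=Ef(x+\tau g/\sqrt2)$. Convexity and Gaussian integration by parts give $0\preceq\nabla^2f_1\preceq(\sqrt2/\tau)I\preceq I$. The same bounds hold for $\nabla^2F$, which is an average of translates of $\nabla^2f_1$.

Put $s=\tau/\sqrt{2m}$ and $Y=\nabla^2f_1(s(g_1+\dots+g_m))$, so that $EY=\nabla^2F(0)$. Let $\mathcal R_i$ act in the variable $g_i$. Integrating by parts once in each variable gives
$$\mathcal R_1\cdots\mathcal R_mY=s^m\,\nabla^{m+2}F(0)[g_1,\dots,g_m].$$
By Fubini's theorem, each $\mathcal R_i$ has norm at most $\sqrt q$ for $|||\cdot|||_r$. Also $\|\cdot\|_{S_1}\le p^{1/q}\|\cdot\|_{S_r}$, and $\|Y\|_{S_r}\le\operatorname{tr}Y\le p$ because $0\preceq Y\preceq I$. Hence
$$\nu\big(\nabla^{m+2}F(0)\big)\le p^{1/q}(\sqrt q/s)^m\|\operatorname{tr}Y\|_{L_r}\le p^{2/q}(\sqrt q/s)^m(E\operatorname{tr}Y)^{1-1/q}.$$
To finish, use $p^{2/q}\le e^2$ and the inequality $x^{1-1/q}\le e(x+e^{-q})$, valid for $x\ge0$. ∎

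### 3.4 Replacing the rows one at a time

**Lemma 4** *Let $Z$ be an $(\alpha,L)$ row, let $|a|\le2$, and let $\tau\ge D$. For a convex 1-Lipschitz $f$, put $F(x)=Ef(x+\tau g)$ and $d=\frac12\operatorname{tr}\nabla^2F(0)$. Then*
$$\big|EF(aZ)-F(0)-a^2d\big|\le\frac D{8\tau}\,a^2d+\frac12e^{-2\ell}. \tag{17}$$

*Proof:* Let $q$ be the smallest even integer with $q\ge C_2\ell$, where $C_2\ge4$ is fixed at the end of the proof. The constant $C_0$ in (5) is chosen after $C_2$.

*Truncation and orders one and two.* Put $b=eL\sqrt p\,q^{1/\alpha}$. By (3) and Minkowski's inequality, $E\|Z\|_2^q\le(b/e)^q$. So
$$E\big[\|Z\|_2^j\,1\{\|Z\|_2>b\}\big]\le b^je^{-q},\qquad j=1,2. \tag{18}$$
Let $\tilde Z=Z\,1\{\|Z\|_2\le b\}$, which still satisfies (3). Put $M_k=E\tilde Z^{\otimes k}$ and $B_k=\nabla^kF(0)$.

The function $F$ is entire. The Hermite expansion of $f(\tau g)$ and the Gaussian Poincaré inequality give
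$$\sum_{k\ge1}\frac{\tau^{2k}}{k!}\|B_k\|_2^2=\operatorname{Var}f(\tau g)\le\tau^2. \tag{19}$$
Since $\tilde Z$ is bounded, $EF(a\tilde Z)=F(0)+\sum_{k\ge1}a^k\langle B_k,M_k\rangle/k!$. Now $F$ is 1-Lipschitz, $0\preceq B_2\preceq I$, and $Z$ is centered and isotropic. With (18), these facts give
$$\big|EF(aZ)-F(0)-a^2d\big|\le6b^2e^{-q}+\sum_{k\ge3}\frac{|a|^k}{k!}|\langle B_k,M_k\rangle|. \tag{20}$$

*Orders $3\le k\le q$.* Put $m=k-2$. By Theorem 2 and Lemma 3, the $k$-th term is at most
$$a^22^m\cdot\frac{\log_2(2p)\,k^{3/2}L^kk^{k/\alpha}}{k!}\cdot(10k^3p^{1/4})^m\cdot e^3\Big(\frac{\sqrt{2mq}}\tau\Big)^m(2d+e^{-q}).$$
We have $k!\ge(k/e)^k$, $k\le3m$, $k\le3^m$ and $\log_2(2p)\le3q$. So the fraction containing $k!$ is at most $C^mq\,k^{(1/\alpha-1)m}\le(Cq^{1/\alpha})^m$. The $k$-th term is therefore at most
$$a^2\Big(\frac{C_1q^{4+1/\alpha}p^{1/4}}\tau\Big)^m(2d+e^{-q}).$$
Choose $C_0$ so that $D\ge32C_1q^{4+1/\alpha}p^{1/4}$. This is possible because $\alpha\le1$. Summing the geometric series, these orders contribute at most
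$$\frac D{8\tau}a^2d+e^{-q}. \tag{21}$$

*Orders $k>q$.* Here we use the second-moment computation familiar from signal detection [14]. If $\tilde Z'$ is an independent copy of $\tilde Z$, then $\|M_k\|_2^2=E\langle\tilde Z,\tilde Z'\rangle^k$, and
$$\|\langle\tilde Z,\tilde Z'\rangle\|_{L_k}\le b\min(Lk^{1/\alpha},b)\le b\,(Lk^{1/\alpha})^\alpha b^{1-\alpha}\le Lb^{2-\alpha}k.$$
Thus $4^k\|M_k\|_2^2/k!\le H^k$, where $H=4eLb^{2-\alpha}$. Since $\sqrt H\le Cp^{(2-\alpha)/4}q^{1/\alpha}$, we may also require $D\ge e\sqrt H$. By Cauchy–Schwarz and (19), these orders contribute at most
$$\tau\Big(\sum_{k>q}(H/\tau^2)^k\Big)^{1/2}\le\sqrt{2H}\,e^{-q}. \tag{22}$$

The terms in (20)–(22) that do not involve $d$ add up to at most $Cp\,q^{2/\alpha}e^{-q}$, with $C$ independent of $C_0$ and $C_2$. As $p\le e^\ell$, this is at most $\frac12e^{-2\ell}$ when $C_2$ is large. ∎

*Proof of Theorem 1:* Fix $s\ge D^2$ and a scalar $a$ with $|a|\le1$, and put $\epsilon=D/(8\sqrt s)\le1/8$. Apply Lemma 4 with $\tau=\sqrt s$ to $aZ$, and also to $a\sqrt{1\pm4\epsilon}\,g_1$. We have $d\ge0$, $(1-\epsilon)(1+4\epsilon)\ge1+\epsilon$ and $(1+\epsilon)(1-4\epsilon)\le1-\epsilon$. It follows that
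$$Ef\Big(\sqrt{s+a^2(1-4\epsilon)}\,g\Big)-e^{-2\ell}\le Ef(aZ+\sqrt s\,g)\le Ef\Big(\sqrt{s+a^2(1+4\epsilon)}\,g\Big)+e^{-2\ell}. \tag{23}$$

Define two deterministic sequences by
$$s_0^\pm=D^2,\qquad s_i^\pm=s_{i-1}^\pm+a_i^2\Big(1\pm\frac D{2\sqrt{s_{i-1}^\pm}}\Big).$$
For $i=1,\dots,n$, apply (23) to $a_iX_i$ and the convex 1-Lipschitz function $x\mapsto Ef(x+\sum_{j>i}a_jX_j)$. Since $ne^{-2\ell}\le e^{-\ell}$, chaining these inequalities gives
$$Ef\big(\sqrt{s_n^-}\,g\big)-e^{-\ell}\le Ef(S+Dg)\le Ef\big(\sqrt{s_n^+}\,g\big)+e^{-\ell}.$$
Let $v_i=\sum_{j\le i}a_j^2$. Then $s_{i-1}^\pm\ge D^2+v_{i-1}/2\ge v_i/2$, and $\sum_{i:a_i\ne0}a_i^2/\sqrt{v_i}\le2\|a\|_2$. Hence $|s_n^\pm-D^2-\|a\|_2^2|\le2D\|a\|_2$, which means
$$(\|a\|_2-D)^2\le s_n^\pm\le(\|a\|_2+D)^2.$$
The function $t\mapsto Ef(tg)$ is even and convex, so it is nondecreasing for $t\ge0$. This proves (i).

For (ii), translate $T$ so that $0\in T$; neither expectation changes. Then $r=\sup_{t\in T}\|t\|_2\le\sqrt{2\pi}\,w_g(T)$, and we may assume $r>0$. Apply (i) to $h_T/r$, and use
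$$Eh_T(S)\le Eh_T(S+Dg)\le Eh_T(S)+Dw_g(T).$$
Since $re^{-\ell}\le w_g(T)\le Dw_g(T)$, we obtain (7). ∎

## 4 Recovery Bounds

The analysis of (2) needs an upper bound on $R^*(X^T\omega)$ and the RE condition [2]. We condition on the noise, so the bounds hold for any $\omega$ independent of $X$. Put
$$N_\omega=\|\omega\|_2+D\|\omega\|_\infty.$$

### 4.1 Regularization Parameter

**Corollary 1** *For independent $(\alpha,L)$ rows and any norm $R$,*
$$\big|E[R^*(X^T\omega)\mid\omega]-\|\omega\|_2\,w_g(\Omega_R)\big|\le3D\|\omega\|_\infty\,w_g(\Omega_R). \tag{24}$$
*Moreover, if $T$ lies in the centered Euclidean ball of radius $r>0$ and $t\ge1$, then with probability at least $1-e^{-t^2/2}-e^{-\ell}$,*
$$h_T(X^T\omega)\le N_\omega\big(w_g(T)+(t+1)r\big). \tag{25}$$

*Proof:* By homogeneity, assume $\|\omega\|_\infty=1$. Then (24) is (7) with $a=\omega$.

For (25), let $f(x)=r^{-1}\big(h_T(x)-N_\omega(w_g(T)+tr)\big)_+$, which is convex and 1-Lipschitz. Gaussian concentration gives
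$$Ef(N_\omega g)\le N_\omega\int_t^\infty e^{-x^2/2}dx\le N_\omega e^{-t^2/2}.$$
If (25) fails, then $f(X^T\omega)>N_\omega\ge1$. Apply Markov's inequality and (6). ∎

### 4.2 The RE condition

The next proof follows the approach of Koltchinskii and Mendelson [15], in which only a bounded function of each measurement is required to concentrate. Theorem 1 supplies the Rademacher average.

**Theorem 3** *Let $X$ have independent $(\alpha,L)$ rows, let $A\subseteq S^{p-1}$ be any nonempty set, and let $0<\varepsilon<1$. If*
$$n\ge C_\varepsilon\big(w_g(A)^2+D\,w_g(A)\big), \tag{26}$$
*then with probability at least $1-e^{-c_\varepsilon n}$,*
$$\inf_{u\in A}\|Xu\|_2^2\ge(1-\varepsilon)n. \tag{27}$$

*Proof:* Put $M^2=3(4^{1/\alpha}L)^4/\varepsilon$ and $\varphi(x)=\min(x^2,M^2)$. By (3), for every unit vector $u$,
$$E\varphi(\langle X_i,u\rangle)\ge1-E\langle X_i,u\rangle^4/M^2\ge1-\varepsilon/3.$$
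Let
$$\Gamma=\sup_{u\in A}\frac1n\sum_i\big(E\varphi(\langle X_i,u\rangle)-\varphi(\langle X_i,u\rangle)\big).$$
The function $\varphi$ is $2M$-Lipschitz. Introduce independent signs $\sigma_i$. Symmetrization and contraction [17], followed by (7) conditionally on the signs, give
$$E\Gamma\le\frac{4M}nEh_A\Big(\sum_i\sigma_iX_i\Big)\le\frac{4M(\sqrt n+3D)\,w_g(A)}n\le\frac\varepsilon3.$$
Changing one row changes $\Gamma$ by at most $M^2/n$. By the bounded differences inequality, $\Gamma\le2\varepsilon/3$ with probability at least $1-\exp(-2n\varepsilon^2/(9M^4))$. Since $x^2\ge\varphi(x)$, (27) follows. ∎

In particular, $n\ge2C_\varepsilon w_g(A)^2$ suffices whenever $w_g(A)\ge D$. For sub-exponential rows this is the result asked for in [25], for all norms whose error set satisfies $w_g(A)^2\ge C\sqrt p\,\ell^{10}$.

### 4.3 Recovery Bounds for General Norms

**Theorem 4** *Let $X$ have independent $(\alpha,L)$ rows, and let $\omega$ be independent of $X$. Let $R$ be any norm, and put $r_R=\sup_{u\in\Omega_R}\|u\|_2$. Fix $t\ge1$ and $0<\varepsilon<1$. Conditionally on $\omega$, each of the following holds with probability at least $1-e^{-t^2/2}-e^{-\ell}-e^{-c_\varepsilon n}$.*

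*(i) Suppose that (26) holds for the error set $A$, and that $\lambda_n>0$ satisfies $\lambda_n\ge2N_\omega(w_g(\Omega_R)+(t+1)r_R)/n$. Then every solution of (2) satisfies*
$$\|\hat\theta_{\lambda_n}-\theta^*\|_2\le\frac{3\Psi(A)\lambda_n}{1-\varepsilon}. \tag{28}$$

*(ii) Suppose that $\theta^*\ne0$ and that (26) holds for $A_0$. Then every minimizer $\hat\theta$ of $\|y-X\theta\|_2$ subject to $R(\theta)\le R(\theta^*)$ satisfies*
$$\|\hat\theta-\theta^*\|_2\le\frac{N_\omega\,(w_g(A_0)+t+1)}{(1-\varepsilon)n}. \tag{29}$$

*Proof:* Let $\Delta$ be the error vector, and assume that it is nonzero.

(i) By (25), $R^*(X^T\omega)/n\le\lambda_n/2$. Comparing the objective at $\hat\theta_{\lambda_n}$ and at $\theta^*$ gives
$$\frac1{2n}\|X\Delta\|_2^2\le\lambda_n\Big(\frac12R(\Delta)+R(\theta^*)-R(\theta^*+\Delta)\Big)\le\frac32\lambda_nR(\Delta).$$
The first inequality implies (4). Now apply (27) and $R(\Delta)\le\Psi(A)\|\Delta\|_2$.

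(ii) Here $\Delta/\|\Delta\|_2\in A_0$. The first-order optimality condition gives
$$\|X\Delta\|_2^2\le\langle X^T\omega,\Delta\rangle\le\|\Delta\|_2\,h_{A_0}(X^T\omega).$$
Apply (25) and (27). ∎

Consider the setting of [25]: $\alpha=1$, and the noise is i.i.d. and centered, with variance $\sigma^2$ and sub-exponential norm $O(\sigma)$. If $n/(\sqrt p\,\ell^{12})\to\infty$, then $N_\omega=(1+o(1))\sigma\sqrt n$ in probability. For fixed $t$, the smallest admissible $\lambda_n$ makes (28) of order $\sigma\Psi(A)w_g(\Omega_R)/\sqrt n$. This is the sub-Gaussian bound of [2], with no extra logarithm.

If in addition $1\ll w_g(A_0)^2\ll n$, then (29) becomes $(1+o(1))\sigma w_g(A_0)/\sqrt n$, with probability tending to one. Gaussian designs attain this leading constant in the small-noise limit [22].

## 5 Lower Bounds

A single design with $\pm1$ entries shows that the power of $p$ in (5) cannot be improved. In part (ii), the kernel vector is obtained by projecting a fixed direction onto the span of the observed rows, as in [11]. Limited independence [1] makes that construction compatible with (3). Put
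$$D_*=\frac{p^{(2-\alpha)/4}}{\sqrt{\log(2p)}}.$$

**Theorem 5** *For every $0<\alpha\le1$ and $p\ge2$, there is an $(\alpha,1)$ row with values in $\{-1,1\}^p$ whose independent copies $X_1,\dots,X_n$ have the following properties.*

*(i) For every $n$, there is a finite set $T$ with $Eh_T(\sum_iX_i)\ge\frac15D_*\,w_g(T)>0$.*

*(ii) For every $n\le p/1440$, there are a norm $R$ and a unit vector $\theta^*$ whose error set satisfies*
$$w_g(A)\le3+Cn/D_*, \tag{30}$$
*with $C$ absolute, and for which the following holds with probability at least $0.9$. First, $\inf_{u\in A_0}\|Xu\|_2=0$. Second, when $\omega=0$, every solution of (2), for every $\lambda_n>0$, has error at least $1/2$.*

*Proof:* Let $k$ be the smallest even integer with $k\ge p^{\alpha/2}$. Take a field of characteristic two whose size lies in $[p,2p)$, and distinct elements $x_1,\dots,x_p$ of it. For a uniformly random polynomial $\pi$ of degree less than $k$, put $Z_j=(-1)^{\operatorname{Tr}\pi(x_j)}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$.

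These signs are uniform and $k$-wise independent, so $Z$ is centered and isotropic. Let $u$ be a unit vector. The even moments of $\langle Z,u\rangle$ up to order $k$ agree with those for independent signs. Hence $\|\langle Z,u\rangle\|_{L_r}\le\sqrt{r+1}\le r^{1/\alpha}$ for $2\le r\le k$. For $r>k$, we have $|\langle Z,u\rangle|\le\sqrt p\le r^{1/\alpha}$. So $Z$ is an $(\alpha,1)$ row. Its support has size $N\le(2p)^k$, and therefore
$$\log N\le3p^{\alpha/2}\log(2p)=3p/D_*^2. \tag{31}$$

(i) Let $S=\sum_iX_i$, and let $T$ consist of $0$ and the normalizations of all possible nonzero values of $S$. Then $w_g(T)\le\sqrt{2\log(N^n+1)}\le2\sqrt{n\log N}$. By Khintchine's inequality in each coordinate,
$$Eh_T(S)=E\|S\|_2\ge E\|S\|_1/\sqrt p\ge\sqrt{np/2}.$$
Combine these two bounds with (31).

(ii) Let $P_X$ be the projection onto the row space of $X$. Since $\operatorname{tr}P_X\le n$, some standard basis vector $\theta^*$ satisfies $E\|P_X\theta^*\|_2^2\le n/p$. Let $\mathcal V$ be the set of possible values of $P_X\theta^*$ that have norm at most $\sqrt{10n/p}$. Then $|\mathcal V|\le N^n$, and $P_X\theta^*\in\mathcal V$ with probability at least $0.9$.

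With $B_2^p$ the Euclidean unit ball, define
$$K=\operatorname{conv}\Big(2\mathcal V\cup(-2\mathcal V)\cup\frac1{6\sqrt p}B_2^p\Big),\qquad\Omega_R=\operatorname{conv}\big(\{\pm\theta^*\}\cup K\big).$$
Since $n\le p/1440$, we have $K\subset\frac16B_2^p$. So $R\ge\|\cdot\|_2$ and $R(\theta^*)=1$. By (31),
$$w_g(K)\le\frac16+2\sqrt{10n/p}\,\sqrt{2\log(2N^n)}\le\frac16+\frac{Cn}{D_*}. \tag{32}$$

Let $\Delta\ne0$ satisfy (4). Write $\theta^*+\Delta=a\theta^*+bz$, with $z\in K$, $b\ge0$ and $|a|+b\le R(\theta^*+\Delta)$. Then $R(\Delta)\le|a-1|+b$, and (4) gives
$$|a|+b\le1+\tfrac12(|a-1|+b).$$
Hence $b\le3|a-1|$. As $K$ is convex and symmetric, $\Delta$ is a multiple of $\theta^*+3z'$ for some $z'\in K$. This last vector has Euclidean norm at least $1/2$. Consequently
$$w_g(A)\le2E|\langle g,\theta^*\rangle|+6w_g(K),$$
and (32) gives (30).

Finally, suppose that $v=P_X\theta^*$ lies in $\mathcal V$. Then $Xv=X\theta^*$ and $R(v)\le1/2$, so the direction of $v-\theta^*$ belongs to $A_0\cap\ker X$. If $\omega=0$, comparing the objective in (2) with its value at $v$ gives $\|\hat\theta_{\lambda_n}\|_2\le R(\hat\theta_{\lambda_n})\le1/2$. The error is therefore at least $1/2$. ∎

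Part (i) shows that widths cannot be uniformly comparable to Gaussian widths when $n\ll D_*^2$. For $\alpha=1$, this threshold is $\sqrt p/\log(2p)$.

Part (ii) shows that for $4\le w\le\sqrt p$ and every $n\le cwD_*$, the RE condition fails for some norm whose error set has width at most $w$. So the second term in (26) is necessary up to logarithmic factors. The first term is necessary as well, as the unit sphere of a subspace of dimension $\lfloor w^2\rfloor$ shows.

Theorem 5 also limits the scope of the general bound in [25]. Theorems 1 and 3 there would together give the RE condition from $O(w_g(A)^2\log p)$ samples. That conclusion holds for independent sub-exponential coordinates. It does not hold for all isotropic sub-exponential rows, since here an error set of constant width can need about $p^{1/4}/\sqrt{\log p}$ samples.

## 6 Conclusions

For independent centered isotropic rows, a sub-exponential bound on the marginals is enough to make every width Gaussian to first order after about $\sqrt p$ samples. No independence of coordinates, log-concavity, or symmetry of the norm is needed. The resulting RE sample complexity, $w^2+wp^{1/4}$ up to logarithms, is optimal in the worst case over designs and norms. Particular norms, such as $\ell_1$, can need fewer samples.

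Two questions remain. We have not optimized the logarithmic factor in (5), and we do not know whether it can be removed. For tails between the sub-exponential and sub-Gaussian cases, $1<\alpha<2$, our argument gives the exponent $1/4$, and we do not know whether $(2-\alpha)/4$ is attainable.
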